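\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Effective Minkowski Dimension by Averaging:\\
A Short Proof of the Approximation and Statistical Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Chen, Wang, Liao and Zhao showed that the sample complexity of regression with deep ReLU networks is governed by the effective Minkowski dimension, which measures how many small cubes are needed to cover most of the data. We give a short, self-contained proof of their approximation and generalization theorems. Earlier constructions work to keep the local Taylor approximations from overlapping. We let them overlap and take their average. The division this requires is essentially free: if every bias of a network for the product $uv$ is multiplied by a third input $w$, the result is a network for $uv/w$. The proof needs no grouping of cubes, maximum network, grid or memorization. It also gives a depth that does not depend on the ambient dimension. The rates for anisotropic Gaussian designs follow as an application.
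\end{abstract}

\section{Introduction}

Deep networks learn from high-dimensional data with far fewer samples than classical theory requires. For a $\beta$-H\"older regression function of $d$ variables, the minimax squared error with $n$ samples is of order $n^{-2\beta/(2\beta+d)}$ \citep{stone}, which barely decreases when $d$ is the number of pixels in an image.

One explanation is that the data have low-dimensional structure. The ambient dimension in the rate can be replaced by the dimension of a manifold that supports the data \citep{sh19,chen}, or by the Minkowski dimension of the support \citep{ni}. \citet{zhang} require less: a set of probability $1-\tau$ should be covered by $O(r^{-p})$ cubes of side $r$, at the one scale $r$ that matches the desired accuracy. They prove that ReLU networks of depth $O(d)$ then approximate and generalize at rates governed by this \emph{effective Minkowski dimension} $p$, with prefactors polynomial in $d$.

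The main difficulty is that the cubes overlap, so local approximations cannot simply be added. Replacing the cubes by the cells of a grid can multiply their number by $2^d$. Following \citet{ni}, \citet{zhang} split a minimal cover into $5^d$ separated families, gate a Taylor polynomial on each cube, add within each family, and take a maximum over the families. They import the separation lemma and the polynomial networks from that paper, and adapt two statistical lemmas from \citet{chen}. Later work has other aims. \citet{cb} treat exponential families under a related entropic dimension, with depth of order $\log n$. \citet{nl} obtain optimal dense networks from a grid, a memorization theorem and median smoothing, without tracking the dependence on $d$.

This paper removes the need to control overlaps. Given bumps $\phi_j$ around the cubes and Taylor polynomials $P_j$, we use the average
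\[
\frac{\sum_j\phi_j(x)P_j(x)}{\sum_j\phi_j(x)},
\]
which is accurate however the cubes are placed. This is the method of \citet{shepard}; see \citet{fn} for local weights and \citet{farwig} for Taylor polynomials. The obstacle to using it in a ReLU network is the division, for which the construction of \citet{tel17} uses geometric series, a switching network and a depth that grows with the accuracy. Our observation is that
\[
\frac{uv}{w}=w\cdot\frac uw\cdot\frac vw,
\]
and that if a ReLU network computes $g(u,v)$, then a network of the same depth and nearly the same size computes $w\,g(u/w,v/w)$ for $w>0$. The multiplication network, which the Taylor polynomials require anyway, therefore also divides.

The ingredients are known separately. Multiplication by sawtooth functions is due to \citet{yarotsky}, building on \citet{tel15}, and its fixed-depth form to \citet{pv}. Turning biases into weights on an extra input is a standard device, used for other purposes by \citet{bhk} and \citet{froese}. The folding approximation of the second-order cone by \citet{btn} is a relative in optimization. Our contribution is to use this device for division, and division to handle overlaps; we know of no earlier proof that does so. The statistical part is a standard exponential moment argument \citep{barron,vanerven} combined with parameter counting as in \citet{sh20}. All of these steps are proved below.

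Section~\ref{sec:background} fixes the setting. Section~\ref{sec:theory} states the two main theorems and Section~\ref{sec:gaussian} the Gaussian application. Section~\ref{sec:proofs} proves the main theorems, and Section~\ref{sec:discussion} compares the proof with earlier ones.

\paragraph{Notations} We fix $\beta>0$ and write $k=\lfloor\beta\rfloor$, $a\vee b=\max\{a,b\}$ and $s=1\vee\beta^{-1}$, so that $\beta s=\beta\vee1$. For a multi-index $\alpha$, we write $|\alpha|=\sum_i\alpha_i$ and $x^\alpha=\prod_i x_i^{\alpha_i}$. The letter $C$ denotes a constant, at least $1$, that depends only on $\beta$ and may change from line to line.

\section{Background}\label{sec:background}

We observe i.i.d.\ pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $Y_i=f^*(X_i)+\xi_i$. The input $X_i$ has distribution $P$ with support $\cD\subset\RR^d$. The noise is independent of the input and satisfies $\EE e^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all real $t$. The estimator is any measurable least squares solution over a class $\cF$:
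\begin{equation}\label{eq:erm}
\hat f\in\argmin_{f\in\cF}\sum_{i=1}^n\bigl(f(X_i)-Y_i\bigr)^2 .
\end{equation}
We use the covering assumption of \citet{zhang} at a single pair $(r,\tau)$.

\begin{assumption}\label{as:cover}
There is a set $S\subset\cD\cap[-R_S,R_S]^d$ with $P(S^c)\le\tau$ that is covered by at most $c_0r^{-p}$ axis-parallel cubes of side $r$. Here $p=p(r,\tau)>0$ and $c_0>1$. Since $R_S$ is only an upper bound, we take $R_S\ge2$.
\end{assumption}

\begin{assumption}\label{as:holder}
The function $f^*$ is $\beta$-H\"older on $\cD$: for each $a\in\cD$ there is a polynomial $P_a(x)=\sum_{|\alpha|\le k}c_\alpha(a)(x-a)^\alpha$ with $|c_\alpha(a)|\le1$ such that
\begin{equation}\label{eq:taylor}
|f^*(x)-P_a(x)|\le d^\beta\|x-a\|_\infty^\beta\qquad\text{for all }x\in\cD .
\end{equation}
\end{assumption}

Taking $x=a$ gives $|f^*|\le1$. Assumption~\ref{as:holder} is the form in which \citet[Section 5.1, Step 4]{zhang} use the unit H\"older ball. It follows from Taylor's theorem if, on a convex set containing $\cD$, the derivatives of $f^*$ of order at most $k$ are bounded by $1$ and those of order $k$ are $(\beta-k)$-H\"older with constant $1$.

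\begin{definition}[Network class]
The class $\cF(L,B,K)$ consists of the functions
\[
f(x)=W_{L'}\relu\bigl(\cdots\relu(W_1x+b_1)\cdots\bigr)+b_{L'},\qquad L'\le L,
\]
with $|f|\le1$ that have at most $K$ nonzero parameters, each of magnitude at most $B$. The number of nonzero parameters is the \emph{size} of the network.
\end{definition}

We always pass a number $z$ from one subnetwork to another, or through a layer, as $\relu(z)-\relu(-z)$. Joining subnetworks in this way adds their sizes up to an absolute factor and leaves the magnitudes of their parameters unchanged. Carrying a number costs $O(1)$ parameters per layer. In particular, requiring exactly $L$ layers would only add $O(L)$ to the sizes below.

\section{Approximation and Generalization Theory}\label{sec:theory}

Put $\ell=1+\lceil\beta/p\rceil$. Both theorems hold for any constants satisfying
\begin{equation}\label{eq:constants}
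C_1\ge C\ell,\qquad C_2\ge Cc_0\,\ell\,d^{\,k\vee1},\qquad C_3\ge C,
\end{equation}
where $C$ is sufficiently large in terms of $\beta$.

\begin{theorem}[Approximation]\label{thm:approx}
There is $\epsilon_0\in(0,1)$, depending only on $\beta$, with the following property. Let $0<\epsilon\le\epsilon_0$ and $\tau>0$. Suppose Assumption~\ref{as:cover} holds with $r=\epsilon^{1/\beta}/(2d)$, and set
\[
L=C_1,\qquad B=C_3(R_Sd)^{\beta s}\epsilon^{-s},\qquad K=C_2(R_Sd)^p\epsilon^{-p/\beta}.
\]
Then for every $f^*$ satisfying Assumption~\ref{as:holder} there is $f\in\cF(L,B,K)$ with
\[
\sup_{x\in S}|f(x)-f^*(x)|\le\epsilon
\qquad\text{and}\qquad
\|f-f^*\|_{L^2(P)}^2\le\epsilon^2+4\tau .
\]
\end{theorem}

\begin{theorem}[Generalization]\label{thm:gen}
Suppose Assumptions~\ref{as:cover} and~\ref{as:holder} hold, with $(2dr)^\beta\le\epsilon_0$ and $\tau<r^{4\beta}/4$. Let $\hat f$ solve \eqref{eq:erm} over $\cF(L,B,K)$, where
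\[
L=C_1,\qquad B=C_3(R_S/r)^{\beta s},\qquad K=C_2(R_S/r)^p .
\]
Then
\[
\EE\|\hat f-f^*\|_{L^2(P)}^2\le C_4\left(\tau+(1+\sigma)r^{2\beta}
+\frac{1+\sigma^2}{n}\Bigl(\frac{R_S}{r}\Bigr)^p
\log\frac{(R_S/r)^p}{r^{4\beta}-4\tau}\right),
\]
where $C_4=C\bigl(d^{2\beta}+C_1C_2(\ell+\log(2C_2C_3))\bigr)$.
\end{theorem}

These are the two theorems of \citet[Section 3]{zhang}, with the constants made explicit. We compare the statements in two respects.

\medskip
\noindent\textbf{Dependence on the Ambient Dimension.} The original theorems have $C_1=O(d)$ and $C_2=O(d^{2+k})$. Condition \eqref{eq:constants} permits this choice, uniformly over $p\ge1/d$, and $C_4$ is then polynomial in $d$. For $p$ bounded away from zero it also permits $C_1=O(1)$ and $C_2=O(d^{\,k\vee1})$. Moreover, $\epsilon_0$ does not depend on $d$.

\medskip
\noindent\textbf{Implicit Constants.} We display several dependences that the original statements leave implicit. The factor $1/p$ in $\ell$ also occurs in the depth of the polynomial network of \citet[Section 5.1]{zhang}. Their constant in $B$ depends on $d$, as ours does. Our normalization $R_S\ge2$ corresponds to their replacement of $(2d)^p$ by $(R_Sd)^p$ in Appendix A.4. Finally, they write $\sigma$ and $\sigma^2$ where we write $1+\sigma$ and $1+\sigma^2$, which is equivalent for any fixed $\sigma>0$. The bound cannot vanish as $\sigma,\tau\to0$, because finitely many noiseless samples do not determine $f^*$.

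\section{Application to Gaussian Random Design}\label{sec:gaussian}

Let $P=N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1^2\ge\dots\ge\lambda_d^2>0$. The support is all of $\RR^d$, but most of the mass lies in a box that is thin in most directions.

\begin{theorem}[Exponential eigenvalue decay]\label{thm:gauss}
Suppose Assumption~\ref{as:holder} holds and $\lambda_i\le\mu e^{-\theta i}$ for constants $\mu,\theta>0$. Put $q=\sqrt{(\log n)/\theta}$. Let $C_1,C_2,C_3$ be at most polynomial in $d$ and satisfy \eqref{eq:constants} with $\ell$ and $c_0$ replaced by $1$. Let $\hat f$ solve \eqref{eq:erm} over $\cF(L,B,K)$, where
\[
L=C_1,\qquad B=C_3\,n^{\frac{\beta s}{2\beta+q}}(d\log n)^{\beta s},\qquad K=C_2\,n^{\frac q{2\beta+q}}.
\]
Then for $n\ge n_0(\beta,\mu,\theta)$,
\[
\EE\|\hat f-f^*\|_{L^2(P)}^2=O\Bigl((1+\sigma^2)\,n^{-\frac{2\beta}{2\beta+q}}\log n\Bigr),
\]
with a hidden constant polynomial in $d$.
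\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The result implies the corresponding bound of \citet[Section 4]{zhang}, which has an arbitrarily small relative loss in the exponent and the factor $(\log n)^{3/2}$.

For polynomial decay, that paper states the bound $O(\sigma^2n^{-2\beta/(2\beta+n^\kappa)}\log n)$ for a fixed $\kappa>0$. This needs no construction. The risk is at most $4$, while $n^{-\kappa}\log n\le1/(e\kappa)$ gives $n^{-2\beta/(2\beta+n^\kappa)}\ge e^{-2\beta/(e\kappa)}$.

\section{Proofs of the Main Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:approx}}

The proof has three steps:
\begin{enumerate}
\item Build one network that approximates $uv/w$.
\item Use it to average the Taylor polynomials over the cover.
\item Choose its width and depth.
\end{enumerate}

\noindent\textbf{Step 1. Multiplication and division.}

\begin{lemma}\label{lem:gate}
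Let $m,\ell\ge1$ be integers and $\eta=m^{-2\ell}$. There is a ReLU network $\Gamma:\RR^3\to\RR$ of depth $O(\ell)$ and size $O(\ell m)$, with parameters of magnitude $O(1)$, such that
\[
|\Gamma(u,v,w)|\le w\qquad\text{and}\qquad
\Bigl|\Gamma(u,v,w)-\frac{uv}{w}\Bigr|\le w\eta
\]
whenever $w>0$ and $|u|,|v|\le w$. The hidden constants are absolute.
\end{lemma}

\begin{proof}
For $t\in[-1,1]$, put $t_0=t$ and $t_i=\dist(t_{i-1},2m^{-i}\mathbb Z)$. Then $0\le t_i\le\min\{m^{-i},|t_{i-1}|\}$. If $z$ is a point of $2m^{-i}\mathbb Z$ nearest to $t_{i-1}$, then $|z|\le2$ and
\[
t_i=|t_{i-1}-z|,\qquad t_{i-1}^2-t_i^2=2zt_{i-1}-z^2 .
\]
On the interval $|t_{i-1}|\le m^{1-i}$, both quantities are therefore continuous functions of $t_{i-1}$, affine between consecutive multiples of $m^{-i}$, with values and slopes bounded by $4$. Such a function is a constant plus a linear combination, with bounded coefficients, of the $2m$ units $\relu(t_{i-1}-jm^{-i})$, $-m\le j<m$. So a block with one hidden layer and size $O(m)$ computes
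\[
(t_{i-1},\;t^2-t_{i-1}^2)\longmapsto(t_i,\;t^2-t_i^2).
\]
Starting from $(t,0)$, a chain of $\ell$ blocks computes $\psi(t)=t^2-t_\ell^2$. This satisfies $0\le\psi(t)\le1$ and $0\le t^2-\psi(t)\le\eta$. Hence the network
\[
g(u,v)=\psi\Bigl(\frac{u+v}2\Bigr)-\psi\Bigl(\frac{u-v}2\Bigr)
\]
satisfies $|g|\le1$ and $|g(u,v)-uv|\le\eta$ on $[-1,1]^2$.

Now add an input $w>0$, carry it through the layers, and replace each bias $b$ of $g$ by $bw$, that is, by a connection of weight $b$ from $w$. Since $\relu(wz)=w\relu(z)$, induction over the layers shows that each unit now outputs $w$ times its former output at $(u/w,v/w)$. The new network computes $\Gamma(u,v,w)=w\,g(u/w,v/w)$, and both bounds follow.
\end{proof}

\noindent\textbf{Step 2. Averaging Taylor polynomials.}

\begin{proposition}\label{prop:cover}
Let $m,\ell\ge1$ be integers, $R\ge1$ and $r>0$. Suppose $S\subset\cD\cap[-R,R]^d$ is covered by at most $m$ cubes of side $r$, and $f^*$ satisfies Assumption~\ref{as:holder}. Then there is
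\[
f\in\cF\Bigl(C\ell,\;C\bigl((dR)^{\beta s}+r^{-1}\bigr),\;Cd^{\,k\vee1}\ell m\Bigr)
\]
such that
\[
\sup_{x\in S}|f(x)-f^*(x)|\le(3dr/2)^\beta+C(dR)^{2\beta}m^{1-2\ell}.
\]
\end{proposition}

\begin{proof}
We may assume $r<1$, since otherwise $f=0$ works. Choose a point $a_j\in S$ in each cube that meets $S$, and define
\[
\phi_j(x)=\relu\Bigl(1-\frac2r\sum_{i=1}^d\bigl[\relu(x_i-a_{ji}-r)+\relu(a_{ji}-x_i-r)\bigr]\Bigr),
\qquad w=\sum_j\phi_j .
\]
The bump $\phi_j$ takes values in $[0,1]$. It equals $1$ when $\|x-a_j\|_\infty\le r$ and vanishes when $\|x-a_j\|_\infty\ge3r/2$. Fix $x\in S$. Then $1\le w\le m$, and $F=w^{-1}\sum_j\phi_jP_{a_j}$ is a convex combination of Taylor polynomials based within distance $3r/2$ of $x$. By \eqref{eq:taylor},
\begin{equation}\label{eq:average}
|F(x)-f^*(x)|\le(3dr/2)^\beta .
\end{equation}

Next, expand $F$ in the monomials $y^\gamma$ with $y=x/R$ and $|\gamma|\le k$. There are $M\le(k+1)d^k$ of them. As a polynomial in $y$, $(x-a_j)^\alpha$ has coefficients whose absolute values sum to at most $(2R)^{|\alpha|}$. So each coefficient of $P_{a_j}$ has magnitude at most $\sum_{i\le k}(2dR)^i\le H:=2(2dR)^k$. Writing $P_{a_j}=H\sum_\gamma c_{j\gamma}y^\gamma$ with $|c_{j\gamma}|\le1$, we obtain
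\[
F=H\sum_\gamma\frac{u_\gamma\,y^\gamma}{w},
\qquad\text{where}\quad u_\gamma=\sum_jc_{j\gamma}\phi_j,\quad|u_\gamma|\le w .
\]

Each $y^\gamma$ is a product of $k+1$ factors from $\{1,y_1,\dots,y_d\}$. Multiply them along a balanced binary tree, using $k$ copies of $\Gamma(\cdot,\cdot,1)$. All values stay in $[-1,1]$, so the errors add, and the result $v_\gamma$ satisfies $|v_\gamma-y^\gamma|\le k\eta$ and $|v_\gamma|\le1\le w$. Our network is
\begin{equation}\label{eq:network}
\tilde f=H\sum_{|\gamma|\le k}\Gamma(u_\gamma,v_\gamma,w),
\qquad
f=\relu(\tilde f+1)-\relu(\tilde f-1)-1 .
\end{equation}
By Lemma~\ref{lem:gate},
\[
|\tilde f(x)-F(x)|\le HM(w\eta+k\eta)\le C(dR)^{2\beta}m^{1-2\ell}.
\]
The function $f$ is $\tilde f$ clipped to $[-1,1]$, and clipping does not increase the distance to $f^*(x)\in[-1,1]$. Together with \eqref{eq:average}, this gives the error bound.

It remains to count parameters. The bumps have total size $O(dm)$, and the sums $u_\gamma$ and $w$ have total size $O(Mm)$. There are $(k+1)M$ copies of $\Gamma$, each of size $O(\ell m)$. The depth is $O(\ell\log(k+2))$, and $O((k+1)M)$ numbers are carried through these layers. The total size is thus at most $Cd^{\,k\vee1}\ell m$. The only parameters not bounded by an absolute constant are the biases in the bumps, which are at most $R+1$, and the weights $2/r$ and $H$.
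\end{proof}

\noindent\textbf{Step 3. Choosing the network size.} Put $\Lambda=R_Sd\,\epsilon^{-1/\beta}=R_S/(2r)$, so that $\Lambda\ge(dR_S)\vee r^{-1}$. Apply Proposition~\ref{prop:cover} with
\[
R=R_S,\qquad m=\lceil c_0\Lambda^p\rceil\ge c_0r^{-p},\qquad\ell=1+\lceil\beta/p\rceil .
\]
By \eqref{eq:constants}, the network lies in $\cF(C_1,C_3\Lambda^{\beta s},C_2\Lambda^p)$, which is the class in the theorem. Since $p(2\ell-1)\ge2\beta$, we have $m^{1-2\ell}\le\Lambda^{-2\beta}$. The error on $S$ is therefore at most
\[
(3/4)^\beta\epsilon+C\epsilon^2,
\]
and this is at most $\epsilon$ when $\epsilon\le\epsilon_0:=(1-(3/4)^\beta)/C$. Outside $S$ we have $|f-f^*|\le2$, which contributes at most $4\tau$ to the squared $L^2(P)$ error. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}

Write $\cF=\cF(L,B,K)$ and $\|\cdot\|=\|\cdot\|_{L^2(P)}$.

\medskip
\noindent\textbf{Step 1. Discretizing the network class.} Rounding the parameters gives the following standard bound, which we prove in Appendix~\ref{app:net}.

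\begin{lemma}\label{lem:net}
Let $B,R\ge1$, $K\ge d$ and $0<\delta\le1$. There is a finite set $\cG\subset\cF$ with
\[
\log|\cG|\le CKL\log(2BKR/\delta)
\]
such that every $f\in\cF$ is within $\delta$ of a member of $\cG$, uniformly on $[-R,R]^d$.
\end{lemma}

\noindent\textbf{Step 2. Bounding the risk.} One exponential moment controls both the noise and the random design.

\begin{lemma}\label{lem:risk}
In the setting of Lemma~\ref{lem:net}, suppose $|f^*|\le1$ and $P([-R,R]^d)\ge1-\tau$. Then
\[
\EE\|\hat f-f^*\|^2\le4\inf_{f\in\cF}\|f-f^*\|^2
+16(1+\sigma^2)\frac{\log|\cG|}{n}+(20+8\sigma)(\delta+2\tau).
\]
\end{lemma}

\begin{proof}
For $f\in\cF$, put $g=f-f^*$, so that $|g|\le2$, and define
\[
Z(f)=\frac1n\sum_{i=1}^n\bigl(g(X_i)^2-2\xi_ig(X_i)\bigr),
\qquad U(f)=\tfrac14\|g\|^2-Z(f).
\]
The average squared loss of $f$ is $Z(f)+n^{-1}\sum_i\xi_i^2$, so $\hat f$ minimizes $Z$. Hence $\EE Z(\hat f)\le\inf_f\EE Z(f)=\inf_f\|f-f^*\|^2$. Since $\|\hat f-f^*\|^2=4Z(\hat f)+4U(\hat f)$, it remains to bound $\EE U(\hat f)$.

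Let $\nu=1/(4+4\sigma^2)$ and fix $f$. Integrate over the noise first, then use $2\nu\sigma^2\le1/2$ and $e^{-z}\le1-z/2$ for $z\in[0,1]$:
\[
\EE e^{-\nu(g(X_1)^2-2\xi_1g(X_1))}
\le\EE e^{-\nu g(X_1)^2/2}
\le1-\frac{\nu\|g\|^2}4\le e^{-\nu\|g\|^2/4}.
\]
By independence, $\EE e^{n\nu U(f)}\le1$. Jensen's inequality then gives
\[
\EE\max_{f\in\cG}U(f)\le\frac1{n\nu}\log\sum_{f\in\cG}\EE e^{n\nu U(f)}\le\frac{\log|\cG|}{n\nu}.
\]

Some $f'\in\cG$ satisfies $|\hat f-f'|\le\Delta$, where $\Delta(x)=\delta+2\cdot\mathbf 1\{x\notin[-R,R]^d\}$ does not depend on the sample. The map $z\mapsto z^2$ is $4$-Lipschitz on $[-2,2]$, so
\[
U(\hat f)\le\max_{f\in\cG}U(f)+\int\Delta\,dP+\frac1n\sum_{i=1}^n(4+2|\xi_i|)\Delta(X_i).
\]
Since $\EE|\xi_i|\le\sigma$, the last two terms have total expectation at most $(5+2\sigma)(\delta+2\tau)$.
\end{proof}

\noindent\textbf{Step 3. Substituting the network size.} The class $\cF$ contains the class of Theorem~\ref{thm:approx} for $\epsilon=(2dr)^\beta$. Apply Lemmas~\ref{lem:net} and~\ref{lem:risk} with $R=R_S$ and $\delta=r^{2\beta}$. As $\tau\le\delta$, we obtain
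\[
\EE\|\hat f-f^*\|^2\le C\Bigl(\tau+(d^{2\beta}+\sigma)r^{2\beta}
+(1+\sigma^2)\frac{KL}{n}\log\frac{2BKR_S}{r^{2\beta}}\Bigr).
\]
The logarithm here is at most $\log(2C_2C_3)+(p+C)\log(R_S/r)$. The logarithm in the theorem is at least $p\log(R_S/r)+4\beta\log2$, because $r\le1/2$. Since $1/p\le\ell/\beta$, the first is at most $C(\ell+\log(2C_2C_3))$ times the second. Substituting $KL=C_1C_2(R_S/r)^p$ completes the proof. \qed

\section{Discussion and Conclusion}\label{sec:discussion}

The approximation theorem comes down to the formula \eqref{eq:network}. Its only geometric input is that every point of $S$ lies in at least one of at most $m$ cubes. The cover need not be minimal, separated or aligned with a grid. Overlaps enter only through the factor $w\le m$ in the error of Lemma~\ref{lem:gate}, and one more block in that lemma cancels this factor.

This accounts for the steps of \citet{ni} and \citet{zhang} that are no longer needed. Their partition into $5^d$ families, their gate for each cube and their maximum network all serve to resolve overlaps. The maximum network is also the source of the depth $O(d)$ and of an additive term of order $5^d$ in their size bound. Here the multiplication network, which they also need, does that work. The bound holds at every point of $S$, so there are no exceptional regions near cell boundaries to repair, as there are in grid constructions. On the statistical side, Lemma~\ref{lem:risk} replaces separate estimates for the empirical error and for its deviation from the population error.

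The argument concerns sparse networks of fixed depth, as do the theorems it proves. It does not give the width--depth trade-offs for dense networks obtained by \citet{nl}.

\appendix

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

We may take $K$ and $L$ to be integers. It suffices to treat networks with exactly $L$ layers, since a union over the depths adds only $\log L$ to $\log|\cG|$. A hidden unit whose bias and incoming weights are all zero can be deleted. After padding with zeros, we may therefore assume that every hidden layer has width $K$. Put $A=B(K+1)\ge2$. The networks now share one architecture with at most $LA^2$ parameter positions.

On $[-R,R]^d$, the outputs of layer $l$ are bounded by $A^lR$, by induction. Suppose corresponding parameters of two networks differ by at most $h$, and let $e_l$ be the largest difference between their outputs in layer $l$. Then $e_0=0$ and
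\[
e_l\le KB\,e_{l-1}+h(K+1)A^{l-1}R\le Ae_{l-1}+hA^lR .
\]
Hence $e_L\le LhA^LR$, which equals $\delta$ for $h=\delta/(LA^LR)$.

Round each parameter toward zero to a multiple of $h/2$. Networks with the same rounding have parameters within $h$ of each other. A rounded network is specified by $K$ pairs of a position and a value, so there are at most $(LA^2\cdot5B/h)^K$ roundings. Let $\cG$ contain one member of $\cF$ for each rounding that occurs. Then
\[
\log|\cG|\le K\log\bigl(5L^2A^{L+3}R/\delta\bigr)\le CKL\log(2BKR/\delta),
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

All $o(1)$ terms below are as $n\to\infty$ and depend only on $\beta$, $\mu$ and $\theta$. Put $\rho=n^{-1/(2\beta+q)}=n^{-o(1)}$ and $t=\sqrt{2\log n}$. Write $\Sigma=Q\operatorname{diag}(\lambda_i^2)Q^\top$ with $Q$ orthogonal, and let
\[
S=\{Qz:\ |z_i|\le t\lambda_i\text{ for }i=1,\dots,d\}.
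\]
A union bound gives $P(S^c)\le2de^{-t^2/2}=2d/n$. For $x\in S$ and large $n$,
\[
\|x\|_\infty\le\|x\|_2\le t\mu\,(e^{2\theta}-1)^{-1/2}\le R:=\log n .
\]

Cover the box in the $z$ coordinates by a grid of $N$ cubes of side $\rho$. The image of each under $Q$ has diameter $\sqrt d\,\rho$, so it lies in an axis-parallel cube of side $r=\sqrt d\,\rho$. Put $a=\log(2t\mu/\rho)=(1+o(1))\theta q$. Direction $i$ needs one interval if $i\ge a/\theta$, and at most $2e^{a-\theta i}$ intervals otherwise. Thus
\[
\log N\le\sum_{1\le i<a/\theta}(a-\theta i+\log2)\le\frac{a^2}{2\theta}+\frac a\theta=\Bigl(\frac12+o(1)\Bigr)\log n .
\]
For large $n$, it follows that $m:=\lfloor n\rho^{2\beta}\rfloor=n^{1-o(1)}$ is at least $N$.

Note that $K=C_2n\rho^{2\beta}$ and $B=C_3(dR/\rho)^{\beta s}$. Proposition~\ref{prop:cover} with $\ell=1$ therefore gives a network in $\cF(L,B,K)$ whose error on $S$ is at most
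\[
(3d^{3/2}\rho/2)^\beta+C(d\log n)^{2\beta}/m\le Cd^{2\beta}\rho^\beta
\]
for large $n$. Apply Lemmas~\ref{lem:net} and~\ref{lem:risk} with $\delta=1/n$ and $\tau=2d/n$:
\[
\EE\|\hat f-f^*\|_{L^2(P)}^2\le C\Bigl(d^{4\beta}\rho^{2\beta}+(1+\sigma)\frac dn
+(1+\sigma^2)C_1C_2\,\rho^{2\beta}\log(2dC_2C_3n)\Bigr).
\]
Since $\rho^{2\beta}=n^{-2\beta/(2\beta+q)}\ge1/n$, this is the stated bound. \qed

\end{document}
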